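\documentclass[a4paper,10pt]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\average}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\Uad}{U^{\textup{ad}}}
\newcommand{\Uadh}{U^{\textup{ad}}_h}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\nO}[1]{\|#1\|_{0,\Omega}}
\newcommand{\nG}[1]{\|#1\|_{0,\Gamma}}
\newcommand{\pG}[2]{\langle #1,\,#2\rangle_{\Gamma}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Error Analysis of a Local Discontinuous Galerkin Method\\
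for Dirichlet Boundary Control on Convex Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the piecewise linear local discontinuous Galerkin (LDG) method of
Benner, Hinze, and Y\"ucel for box constrained $L^2$-Dirichlet control of a
convection-diffusion equation on a convex polygon, taking the jump penalty with
its stabilizing sign. Expanding the discrete cost about the exact solution gives
one inequality, from which their a priori estimates for variational controls
and, up to constant factors, for piecewise linear controls follow in a few
lines. A duality argument then yields the order $h^{1/2}$ for both schemes on
shape-regular meshes whose boundary edges have length comparable to $h$. In the
original analysis this order rests on an assumed LDG estimate, which is not
needed here.
\end{abstract}

\section{Introduction}\label{sec:introduction}

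On a convex polygon $\Omega\subset\mathbb{R}^2$ with boundary $\Gamma$, consider
the control problem
\begin{equation}\label{cost}
 \underset{u\in\Uad}{\text{minimize}}\quad
 J(y,u):=\frac12\nO{y-y^d}^2+\frac{\omega}{2}\nG{u}^2,
\end{equation}
in which the state is determined by
\begin{equation}\label{state}
 \nabla\cdot(-\epsilon\nabla y+\beta y)+\alpha y=f\quad\text{in }\Omega,
 \qquad y=u\quad\text{on }\Gamma,
\end{equation}
and, for real bounds $u_a\le u_b$,
\[
 \Uad:=\{v\in L^2(\Gamma):\ u_a\le v\le u_b\ \text{a.e. on }\Gamma\}.
\]
Benner, Hinze, and Y\"ucel \cite{BHY} approximate \eqref{state} by the local
discontinuous Galerkin (LDG) method with linear elements. The control is either
left undiscretized, as in \cite{Hinze}, or taken piecewise linear. Their main
results \cite[Theorems~4.1 and~4.2]{BHY} bound the error of the discrete optimal
pair $(y_h,u_h)$ by approximation errors of the state, the adjoint variables,
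and the control. Assuming that a low regularity estimate known for hybridizable
methods carries over to LDG, they deduce
\begin{equation}\label{rate}
 \nG{u-u_h}+\nO{y-y_h}\lesssim h^{1/2}.
\end{equation}
The symbol $\lesssim$ hides a constant which may depend on the data, including
$\epsilon$, but not on $h$.

\paragraph*{Contribution:}
We give a short proof of both general estimates and of \eqref{rate}. It has two
ingredients.

The first is that the discrete cost, expanded about the exact optimal pair,
equals half the squared error plus an affine term. Comparing its values at $u_h$
and at any other feasible control $w$ therefore bounds the error
(Lemma~\ref{lem:comparison}). The choice $w=u$ gives the variational discrete
estimate (Theorem~\ref{thm:variational}), and a quasi-interpolant of $u$ gives
the fully discrete one (Theorem~\ref{thm:full}). There is no computation with
the discrete optimality system, and all constants are explicit. As in
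\cite{BHY}, no uniform bound on the discrete solution operator is required.

The second is the estimate $\|S_h-S\|\lesssim h^{1/2}$ for the discrete and
continuous solution operators from $L^2(\Gamma)$ to $L^2(\Omega)$
(Lemma~\ref{lem:state}), obtained by inserting three test functions into the
scheme. An operator and its adjoint have the same norm, so this controls the
state error and the adjoint error at once. The rate \eqref{rate} follows for
both control schemes together (Theorem~\ref{thm:rate}). The proof does without
the assumed low regularity estimate, the LDG error theory of \cite{CCPS}, the
$H^{1/2}(\Gamma)$-regularity of the control, and negative norm interpolation
estimates, all of which enter in \cite{BHY}. We quote only $H^2$-regularity on
convex domains and the usual trace, interpolation, and broken Poincar\'e
inequalities.

Our statements differ from the printed ones in three respects. We take the jump
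penalty with the sign that makes the scheme well-posed; the two general
estimates also hold for the printed sign whenever that scheme is uniquely
solvable (Remark~\ref{rem:sign}). Two factors displayed as $1$ in
\cite[Theorem~4.2]{BHY} equal $2$ here, while the proof given there yields $2$
and $4$ (Remark~\ref{rem:constants}). Finally, for \eqref{rate} alone we require
the boundary edges of the shape-regular meshes to have length comparable to $h$.
This is implicit in \cite[Section~4.1]{BHY}, where the penalty parameter is
taken to be of size $\epsilon/h$.

\medskip

Error estimates for control constrained problems go back to Falk \cite{Falk73},
and the use of a feasible comparison element together with a residual term is
his technique for variational inequalities \cite{Falk74}. The corresponding
argument for variational discretization is due to Hinze \cite{Hinze}; see also
\cite[Chapter~3]{HPUU}. Quasi-best approximation of state and adjoint state was
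established in \cite{GKVW}. Apart from \cite{BHY}, the result closest to
Lemma~\ref{lem:comparison} is that of Apel, Mateos, Pfefferer, and R\"osch
\cite[Theorem~3.2]{AMPR} for conforming elements. It likewise bounds the error
by a state error, a control approximation error, and a normal derivative error.
Its proof uses the boundedness of the discrete solution operator and a special
comparison control, going back to \cite{CR}, for which the residual term
vanishes. Our lemma is a variant of these classical arguments, arranged so that
neither is needed.

For conforming elements, orders above $1/2$ are available under stronger
assumptions on the data \cite{CR,MRV,AMPR}. A hybridizable discontinuous
Galerkin method for Dirichlet control of convection-diffusion equations was
analyzed in \cite{GHMSZZ}, and Crouzeix--Raviart elements with piecewise
constant controls were considered in \cite{CS}. The approximation of very weak
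solutions with $L^2$ boundary data by duality was developed in \cite{FK,Berggren,ANP},
and in \cite{GHX} for a mixed method. Discrete problems with such data are used
to bound boundary flux errors in \cite{LM}. Lemma~\ref{lem:state} transfers this
duality technique to the LDG method of \cite{CockburnShu,CCPS}, relying on
adjoint consistency in the sense of \cite{ABCM}.

Section~\ref{sec:regularity} collects what we need about the continuous problem,
and Section~\ref{sec:ldg} defines the scheme. The estimates are proved in
Section~\ref{sec:estimate}, and Section~\ref{sec:conclusion} concludes. Numerical
experiments can be found in \cite[Section~5]{BHY}.

\section{Regularity and optimality system}\label{sec:regularity}

We write $\|\cdot\|_{s,D}$ for the norm of $H^s(D)$ and $\|\cdot\|_{-s,\Gamma}$
for the norm dual to $\|\cdot\|_{s,\Gamma}$. The $L^2$ inner products are
$(\cdot,\cdot)_\Omega$ and $\langle\cdot,\cdot\rangle_\Gamma$, and $\bn$ is the
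outer unit normal. The hypotheses on the data are those of \cite{BHY}, and they
remain in force in all sections.

\begin{assumption}\label{ass:data}
The domain $\Omega$ is a bounded convex polygon, $\epsilon,\omega>0$,
$f,y^d\in L^2(\Omega)$, $0\le\alpha\in L^\infty(\Omega)$, and
$\beta\in W^{1,\infty}(\Omega)^2$ with $\nabla\cdot\beta=0$.
\end{assumption}

For $g\in L^2(\Omega)$, the Lax--Milgram lemma provides a unique
$z^g\in H^1_0(\Omega)$ with
\begin{equation}\label{dual}
 -\epsilon\Delta z^g-\beta\cdot\nabla z^g+\alpha z^g=g,
\end{equation}
and $\|z^g\|_{1,\Omega}\lesssim\nO{g}$. On a bounded convex domain, $\Delta$ is
an isomorphism from $H^2(\Omega)\cap H^1_0(\Omega)$ onto $L^2(\Omega)$
\cite[Theorem~3.2.1.2]{Grisvard}. Hence
\begin{equation}\label{H2}
 \|z^g\|_{2,\Omega}\lesssim\nO{g}.
\end{equation}
We put $\bp^g:=\epsilon^{1/2}\nabla z^g$. The very weak solution
$y(v)\in L^2(\Omega)$ of \eqref{state} with boundary datum $v\in L^2(\Gamma)$ is
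defined by
\begin{equation}\label{veryweak}
 (y(v),g)_\Omega=(f,z^g)_\Omega-\epsilon\pG{v}{\partial_nz^g}
 \qquad\forall g\in L^2(\Omega).
\end{equation}
By \eqref{H2} and the trace theorem, $y(v)=y(0)+Sv$ with a bounded linear
operator $S:L^2(\Gamma)\to L^2(\Omega)$, whose adjoint is
$S^*g=-\epsilon^{1/2}\bp^g\cdot\bn$.

The functional $v\mapsto J(y(v),v)$ is continuous and uniformly convex, so it has
a unique minimizer $u$ in $\Uad$. Let $y:=y(u)$, and let $(\bp,z)$ be the pair
$(\bp^g,z^g)$ for $g=y-y^d$. The gradient of the functional at $u$ is
\[
 \lambda:=\omega u+S^*(y-y^d)=\omega u-\epsilon^{1/2}\bp\cdot\bn,
\]
and optimality means that
\begin{equation}\label{VI}
 \pG{\lambda}{v-u}\ge0\qquad\forall v\in\Uad.
\end{equation}

\section{Local discontinuous Galerkin formulation}\label{sec:ldg}

Let $\{\cT_h\}_h$ be shape-regular triangulations of $\Omega$ without hanging
nodes. A triangle $K$ has diameter $h_K$, an edge $E\in\cE_h$ has length $h_E$,
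and $h=\max_Kh_K$. The discontinuous piecewise linear functions on $\cT_h$ form
the space $V_h$, those on the boundary edges form $U_h$, and $\bW_h:=V_h^2$. The
elementwise gradient is $\nabla_h$, and $\Gamma^-$ is the part of $\Gamma$ where
$\beta\cdot\bn<0$.

On an edge shared by triangles $K_1,K_2$ with outer normals $\bn_1,\bn_2$, let
$\average{\cdot}$ be the mean of the two traces, and let
$\jump{\phi}=\phi_1\bn_1+\phi_2\bn_2$ and
$\jump{\br}=\br_1\cdot\bn_1+\br_2\cdot\bn_2$. The LDG trace and the upwind trace
are
\[
 \widehat\br=\average{\br}-\mathbf C_{12}\jump{\br},\qquad
 \widetilde\phi=\average{\phi}+\tfrac12\sign(\beta\cdot\bn_1)\,\bn_1\cdot\jump{\phi},
\]
where $\mathbf C_{12}$ is a given vector on each edge with
$|\mathbf C_{12}\cdot\bn_1|\le\frac12$. On $\Gamma$ we use $\jump{\phi}=\phi\bn$
and $\widehat\br=\br$, with $\widetilde\phi=0$ on $\Gamma^-$ and
$\widetilde\phi=\phi$ elsewhere. With $C_{11}=\epsilon/h_E$, define for piecewise
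$H^1$ arguments
\begin{align*}
 b_h(\phi,\br)&:=\epsilon^{1/2}(\nabla_h\phi,\br)_\Omega
   -\epsilon^{1/2}\sum_{E\in\cE_h}\int_E\jump{\phi}\cdot\widehat\br\,ds,\\
 c_h(\phi,\psi)&:=(\phi,\alpha\psi-\beta\cdot\nabla_h\psi)_\Omega
   +\sum_{E\in\cE_h}\int_E\big(\widetilde\phi\,\beta
   +\epsilon^{1/2}C_{11}\jump{\phi}\big)\cdot\jump{\psi}\,ds,\\
 B_h(\bq,\phi;\br,\psi)&:=(\bq,\br)_\Omega+b_h(\phi,\br)-b_h(\psi,\bq)+c_h(\phi,\psi).
\end{align*}
Set $\kappa_z:=\epsilon^{1/2}C_{11}+\chi_{\Gamma^-}|\beta\cdot\bn|$ on $\Gamma$.
For $v\in L^2(\Gamma)$, the LDG flux and state
$(\bq_h(v),y_h(v))\in\bW_h\times V_h$ solve
\begin{equation}\label{LDG}
 B_h(\bq_h(v),y_h(v);\br,\psi)
 =(f,\psi)_\Omega+\pG{v}{\kappa_z\psi-\epsilon^{1/2}\br\cdot\bn}
 \qquad\forall(\br,\psi)\in\bW_h\times V_h.
\end{equation}

Let $|\phi|_J^2:=\sum_{E\in\cE_h}h_E^{-1}\|\jump{\phi}\|_{0,E}^2$. Integrating
$\phi\,\beta\cdot\nabla\phi=\frac12\nabla\cdot(\beta\phi^2)$ over each triangle
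gives
\begin{equation}\label{energy}
 B_h(\bq,\phi;\bq,\phi)=\nO{\bq}^2+\epsilon^{3/2}|\phi|_J^2+(\alpha\phi,\phi)_\Omega
 +\frac12\sum_{E\in\cE_h}\int_E|\beta\cdot\bn|\,|\jump{\phi}|^2\,ds.
\end{equation}
A solution $(\bq,\phi)$ of the homogeneous system thus has $\bq=0$ and
$\phi\in H^1_0(\Omega)$, and the test pair $(\nabla\phi,0)$ shows that $\phi=0$.
So \eqref{LDG} is uniquely solvable, and $y_h(v)=y_h(0)+S_hv$ with a bounded
linear operator $S_h:L^2(\Gamma)\to L^2(\Omega)$.

The discrete control $u_h$ is the unique solution of
\begin{equation}\label{discrete}
 \underset{v\in\Uadh}{\text{minimize}}\quad\widehat J_h(v):=J(y_h(v),v),
\end{equation}
and $y_h:=y_h(u_h)$. Here $\Uadh=\Uad$ for the \emph{variational discretization}
and $\Uadh=\Uad\cap U_h$ for the \emph{full discretization}.

Discrete adjoint variables serve only to state the results in the form of
\cite{BHY}. Let $(\bp_h^g,z_h^g)\in\bW_h\times V_h$ satisfy
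$B_h(\br,\psi;\bp_h^g,z_h^g)=(g,\psi)_\Omega$ for all
$(\br,\psi)\in\bW_h\times V_h$. Inserting this pair into \eqref{LDG} with $f=0$
shows that $S_h^*g=\kappa_zz_h^g-\epsilon^{1/2}\bp_h^g\cdot\bn$. Since $z^g$
vanishes on $\Gamma$,
\begin{equation}\label{dictionary}
 (S_h-S)^*g=\kappa_z(z_h^g-z^g)-\epsilon^{1/2}(\bp_h^g-\bp^g)\cdot\bn .
\end{equation}
Following \cite{BHY}, the discrete pair for $g=y-y^d$ is called
$(\bp_h(u),z_h(u))$. For $g=y_h-y^d$, the discrete pair is called $(\bp_h,z_h)$
and the continuous pair $(\bp(y_h),z(y_h))$.

\begin{remark}\label{rem:sign}
In \cite{BHY} the terms containing $C_{11}$ are printed with the opposite sign.
We regard this as a misprint, since unique solvability, which is asserted there,
can then fail. Indeed, for $\beta=0$ and $\alpha=1$, elimination of the flux
leaves the symmetric form
$\nO{\phi}^2+\epsilon\nO{G_h\phi}^2-\epsilon^{3/2}|\phi|_J^2$, with a discrete
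gradient $G_h$ independent of $\epsilon$. On a fixed mesh this form is positive
definite for small $\epsilon$ and takes negative values for large $\epsilon$, so
it is singular in between. Lemma~\ref{lem:comparison} and
Theorems~\ref{thm:variational} and~\ref{thm:full} hold with the same proofs for
either sign, as long as \eqref{LDG} is uniquely solvable.
\end{remark}

\section{Error estimates}\label{sec:estimate}

Put $\eta:=(S_h-S)^*(y-y^d)$. All our estimates for the control problem come from
the following comparison of cost values.

\begin{lemma}\label{lem:comparison}
For either discretization and every $w\in\Uadh$,
\begin{multline}\label{comparison}
 \omega\nG{u-u_h}^2+\nO{y-y_h}^2
 \le\nO{y_h(w)-y}^2-\nO{y_h(w)-y_h}^2\\
 +\omega\nG{w-u}^2+2\pG{\lambda}{w-u}+\omega^{-1}\nG{\eta}^2 .
\end{multline}
\end{lemma}

\begin{proof}
Expand the two squares in $J$ about $(y,u)$. Since $y_h(v)=y_h(u)+S_h(v-u)$ and
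$\omega u+S_h^*(y-y^d)=\lambda+\eta$, we get
\begin{equation}\label{expansion}
 2\widehat J_h(v)=c+\nO{y_h(v)-y}^2+\omega\nG{v-u}^2+2\pG{\lambda+\eta}{v-u}
\end{equation}
with $c$ independent of $v$. By \eqref{discrete}, $(y_h,u_h)$ is the point of the
convex set $\{(y_h(v),v):v\in\Uadh\}$ nearest to $(y^d,0)$ in the Hilbert norm
$(\nO{\cdot}^2+\omega\nG{\cdot}^2)^{1/2}$. The Pythagorean inequality for nearest
points reads
\[
 2\widehat J_h(u_h)+\nO{y_h(w)-y_h}^2+\omega\nG{w-u_h}^2\le2\widehat J_h(w).
\]
Insert \eqref{expansion} on both sides. The claim follows because
$\pG{\lambda}{u_h-u}\ge0$ by \eqref{VI}, and
$2\pG{\eta}{w-u_h}-\omega\nG{w-u_h}^2\le\omega^{-1}\nG{\eta}^2$.
\end{proof}

The first consequence is \cite[Theorem~4.1]{BHY}, with $C(\omega)=2/\omega$.

\begin{theorem}\label{thm:variational}
The variational discretization satisfies
\[
 \omega\nG{u-u_h}^2+\nO{y-y_h}^2\le\nO{y-y_h(u)}^2
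 +\frac2\omega\Big(\epsilon\nG{(\bp_h(u)-\bp)\cdot\bn}^2
 +\nG{\kappa_z(z_h(u)-z)}^2\Big).
\]
\end{theorem}

\begin{proof}
Take $w=u$ in \eqref{comparison}, drop the negative term, and express $\eta$ by
\eqref{dictionary}.
\end{proof}

The second is \cite[Theorem~4.2]{BHY}. It involves the quasi-interpolant
\cite{Carstensen}
\[
 \pi_hu:=\sum_n\frac{\pG{u}{\xi_n}}{\pG{1}{\xi_n}}\,\xi_n,
\]
where the $\xi_n$ are the nodal hat functions on $\Gamma$. Its values are convex
combinations of weighted means of $u$, so $\pi_hu\in\Uad\cap U_h$.

\begin{theorem}\label{thm:full}
Let $s\in[0,1]$ be such that $u$ and $\bp\cdot\bn$ belong to $H^s(\Gamma)$. The
full discretization satisfies
\begin{align*}
 \omega\nG{u-u_h}^2&+\nO{y-y_h}^2\\
 \le{}&2\nO{y-y_h(u)}^2
   +\frac4\omega\Big(\epsilon\nG{(\bp_h(u)-\bp)\cdot\bn}^2
   +\nG{\kappa_z(z_h(u)-z)}^2\Big)\\
 &+2\big(\omega+\|S\|^2\big)\nG{\pi_hu-u}^2\\
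 &+2\Big(\epsilon^{1/2}\nG{(\bp_h-\bp(y_h))\cdot\bn}
   +\nG{\kappa_z(z_h-z(y_h))}\Big)\nG{\pi_hu-u}\\
 &+2\Big(\omega\|u\|_{s,\Gamma}+\epsilon^{1/2}\|\bp\cdot\bn\|_{s,\Gamma}\Big)
   \|\pi_hu-u\|_{-s,\Gamma}.
\end{align*}
\end{theorem}

\begin{proof}
Take $w=\pi_hu$, and put $\delta:=w-u$, $\rho:=y_h(u)-y+S\delta$, and
$\eta_h:=(S_h-S)^*(y_h-y^d)$. Then $y_h(w)-y=\rho+(S_h-S)\delta$, so the first two
terms on the right of \eqref{comparison} add up to
\[
 2(y_h-y,\,y_h(w)-y)_\Omega-\nO{y_h-y}^2\le\nO{\rho}^2+2\pG{\eta_h-\eta}{\delta}.
\]
Therefore
\[
 \omega\nG{u-u_h}^2+\nO{y-y_h}^2
 \le\nO{\rho}^2+\omega^{-1}\nG{\omega\delta-\eta}^2
 +2\pG{\eta_h}{\delta}+2\pG{\lambda}{\delta}.
\]
This gives the assertion term by term, by \eqref{dictionary}, the inequality
$\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, and
$\pG{\lambda}{\delta}\le\|\lambda\|_{s,\Gamma}\|\delta\|_{-s,\Gamma}$.
\end{proof}

\begin{remark}\label{rem:constants}
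The display in \cite[Theorem~4.2]{BHY} has the factor $1$ in front of
$\nO{y-y_h(u)}^2$ and in front of the term containing $\bp_h-\bp(y_h)$. After its
absorption steps, the proof there retains one quarter of the left-hand side, and
so produces the factors $2$ and $4$. The introduction of \cite{BHY} states the
bound up to constants. We read the theorem in that sense and do not claim the
unit factors.
\end{remark}

\subsection{Discussion of Theorems~\ref{thm:variational} and~\ref{thm:full}:
the order of convergence}

From now on the sign of the penalty matters, and we suppose that, for some
$c_0>0$ independent of $h$,
\begin{equation}\label{mesh}
 h_E\ge c_0h\qquad\text{for every boundary edge }E.
\end{equation}
Let $\|\phi\|_h:=\nO{\nabla_h\phi}+|\phi|_J$ and
$\|\br\|_\partial^2:=\sum_Kh_K\|\br\|_{0,\partial K}^2$, and let $I_h$ be the
continuous piecewise linear nodal interpolant. We use three standard
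inequalities for shape-regular meshes:
\begin{subequations}
\begin{align}
 \|\br\|_\partial&\lesssim\nO{\br}&&\forall\br\in\bW_h,\label{trace}\\
 \|\psi-I_h\psi\|_{1,\Omega}+\|\nabla(\psi-I_h\psi)\|_\partial
   &\lesssim h\|\psi\|_{2,\Omega}&&\forall\psi\in H^2(\Omega),\label{interp}\\
 \nO{\phi}&\lesssim\|\phi\|_h&&\forall\phi\in V_h.\label{poincare}
\end{align}
\end{subequations}
The first two follow by scaling and the Bramble--Hilbert lemma
\cite[Chapter~4]{BS}. The third is the broken Poincar\'e--Friedrichs inequality
\cite{Brenner}. For piecewise $H^1$ functions, the Cauchy--Schwarz inequality
and \eqref{mesh} give, respectively,
\begin{equation}\label{edges}
 \big|b_h(\phi,\br)-\epsilon^{1/2}(\nabla_h\phi,\br)_\Omega\big|
 \lesssim|\phi|_J\|\br\|_\partial,
 \qquad
 \nG{\br\cdot\bn}\lesssim h^{-1/2}\|\br\|_\partial .
\end{equation}

\begin{lemma}\label{lem:state}
If \eqref{mesh} holds, then
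\[
 \nO{y(v)-y_h(v)}\lesssim h\nO{f}+h^{1/2}\nG{v}\qquad\forall v\in L^2(\Gamma),
\]
with a constant independent of $f$ and $v$. In particular,
$\|S_h-S\|\lesssim h^{1/2}$.
\end{lemma}

\begin{proof}
Write $(\bq,\phi):=(\bq_h(v),y_h(v))$ and
\[
 M:=\nO{f}+h^{-1/2}\nG{v},\qquad N:=\nO{\bq}+|\phi|_J .
\]

\emph{Stability.} Since $\kappa_z\lesssim h_E^{-1}$, condition \eqref{mesh} gives
$\nG{\kappa_z\psi}\lesssim h^{-1/2}|\psi|_J$. With \eqref{trace},
\eqref{poincare}, and \eqref{edges}, the right-hand side of \eqref{LDG} is
therefore bounded by a multiple of $M(\nO{\br}+\|\psi\|_h)$. Testing with
$(\nabla_h\phi,0)$ and using \eqref{edges} and \eqref{trace} once more, we obtain
$\nO{\nabla_h\phi}\lesssim N+M$, and hence $\|\phi\|_h\lesssim N+M$. Testing with
$(\bq,\phi)$ and using \eqref{energy}, we then obtain $N^2\lesssim M(N+M)$. Thus
$N\lesssim M$ and
\begin{equation}\label{stability}
 \|\phi\|_h\lesssim M .
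\end{equation}

\emph{Duality.} Let $g\in L^2(\Omega)$. For piecewise $H^2$ functions
$\psi\in H^1_0(\Omega)$ define the linear functional
\[
 R(\psi):=(f,\psi)_\Omega-\epsilon\pG{v}{\partial_n\psi}
 -\epsilon^{1/2}b_h(\phi,\nabla\psi)-(\phi,\alpha\psi-\beta\cdot\nabla\psi)_\Omega .
\]
The field $\nabla z^g$ has no jumps, so elementwise integration by parts gives
$b_h(\phi,\nabla z^g)=-\epsilon^{1/2}(\phi,\Delta z^g)_\Omega$. By \eqref{dual}
and \eqref{veryweak},
\[
 R(z^g)=(y(v)-\phi,g)_\Omega .
\]
Now test \eqref{LDG} with $(\epsilon^{1/2}\nabla\psi,\psi)$ for $\psi=I_hz^g$.
Here $\jump{\psi}=0$ on all edges, so the two terms containing $\bq$ cancel and
the edge terms of $c_h$ vanish. What remains is $R(I_hz^g)=0$. Consequently, by
\eqref{interp}, \eqref{poincare}, and \eqref{edges},
\[
 (y(v)-\phi,g)_\Omega=R(z^g-I_hz^g)\lesssim h\,\big(M+\|\phi\|_h\big)\|z^g\|_{2,\Omega}.
\]
By \eqref{stability} and \eqref{H2}, this is at most a multiple of $hM\nO{g}$,
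which proves the first claim. The second is the case $f=0$.
\end{proof}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:data}, on shape-regular meshes satisfying
\eqref{mesh}, both the variational and the full discretization satisfy
\[
 \nG{u-u_h}+\nO{y-y_h}\lesssim h^{1/2}.
\]
\end{theorem}

\begin{proof}
Set
\[
 \gamma:=\frac\epsilon\omega\,\partial_nz,\qquad
 \gamma_h:=\frac\epsilon\omega\,\partial_nI_hz,\qquad
 w:=\min\{u_b,\max\{u_a,\gamma_h\}\}.
\]
The control $w$ is admissible and constant on each boundary edge, so it lies in
$\Uadh$ for both schemes. We have $\lambda=\omega(u-\gamma)$ and, pointwise,
$(w-\gamma_h)(w-u)\le0$. Hence
\begin{align*}
 \nG{w-u}^2+\frac2\omega\pG{\lambda}{w-u}
 &=2\pG{w-\gamma}{w-u}-\nG{w-u}^2\\
 &\le2\pG{\gamma_h-\gamma}{w-u}-\nG{w-u}^2
 \le\nG{\gamma_h-\gamma}^2\lesssim h,
\end{align*}
where the last step uses \eqref{edges}, \eqref{interp}, and \eqref{H2}. In view of
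\eqref{VI}, this also gives $\nG{w-u}\lesssim h^{1/2}$. Since $u_a\le w\le u_b$,
Lemma~\ref{lem:state} yields
\begin{align*}
 \nO{y_h(w)-y}&\le\nO{y_h(w)-y(w)}+\|S\|\,\nG{w-u}\lesssim h^{1/2},\\
 \nG{\eta}&\le\|S_h-S\|\,\nO{y-y^d}\lesssim h^{1/2}.
\end{align*}
The right-hand side of \eqref{comparison} is thus at most a multiple of $h$.
\end{proof}

\begin{remark}
The proof uses only that $\Uadh$ is a closed convex subset of $\Uad$ containing
the admissible edgewise constant functions. Theorem~\ref{thm:rate} therefore
holds for piecewise constant controls as well.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

The two general LDG error estimates of \cite{BHY}, the second read up to constant
factors, follow from one comparison of values of the discrete cost. With the
stabilizing penalty and the mesh condition \eqref{mesh}, one duality estimate for
the state equation turns this comparison into the order $h^{1/2}$, using no
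regularity beyond \eqref{H2}. The constant in this rate depends on $\epsilon$.
Robustness in the convection-dominated regime, and the higher orders observed in
the experiments of \cite{BHY}, are not addressed by our argument.

\end{document}
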